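# Sharp Finite-Particle Error of Moment-Matched Score Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-matched score-smoothed overdamped Langevin dynamics (MM-SOLD) is a training-free generative sampler that moves $P$ particles in $\mathbb R^d$ with their empirical mean and covariance held fixed. Yao and Paulin showed that, for fixed data and dimension, one particle of its equilibrium converges weakly to an exponentially tilted target as $P\to\infty$. We determine the size of the error. Once $P$ exceeds a multiple of $d$, the KL divergence between $k$ particles and $k$ independent target samples is of order $k^2d^2/P^2$, from above and from below, for every training set and all $2\le k\le P/2$. For one particle, the $\chi^2$ divergence is $O(d^2/P^2)$. The constants are polynomial in the ratio of the data diameter to the component bandwidth and depend on nothing else. When this ratio is bounded, $k\ge2$ particles are asymptotically independent target samples in total variation exactly when $kd=o(P)$. For large $k$ and $d$, the leading constant of the KL error does not depend on the data.

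## 1 Introduction

A generative model can be built without training by smoothing the score of a Gaussian mixture (GMM) centered at the data. Smoothing distorts the global shape of the distribution. The MM-SOLD sampler of Yao and Paulin [1] corrects this by constraining the first two empirical moments of $P$ interacting particles. Their main theorem identifies the weak limit of one equilibrium particle. It leaves open how many particles are needed, and how close the output is to an independent sample.

For a fixed number of constraints, these are classical questions about conditional limit theorems. Diaconis and Freedman [2] obtained the total variation rate $k/P$ for $k$ coordinates in one-dimensional exponential families. Growing blocks are also treated in [3, 4]. High-dimensional saddlepoint approximations [5] let the number of constraints grow, but more slowly than the sample size. MM-SOLD imposes $d(d+3)/2$ constraints, typically more than there are particles. In that regime, the sharp results we know concern the uniform measure on orthogonal matrices, whose limit is Gaussian. Following [6, 7], Jiang and Ma [8] and Stewart [9] proved that a rescaled $k\times d$ block of a $P\times P$ Haar matrix is asymptotically Gaussian when $kd=o(P)$. This fails when $kd/P$ has a positive limit [8]. Those proofs use the explicit density of the block.

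We obtain the sharp dependence on $k$, $d$ and $P$ for the non-Gaussian, generally multimodal targets of MM-SOLD. Our contributions are: (i) a nonasymptotic one-particle $\chi^2$ bound of order $d^2/P^2$; (ii) matching upper and lower KL bounds of order $k^2d^2/P^2$ for every training set; (iii) the exact total variation threshold $kd=o(P)$; and (iv) the leading constant of the KL error in high dimension. We assume no log-concavity or functional inequality, and we use no local central limit theorem.

Section 2 recalls the model, Section 3 states the results, and Section 4 discusses their limits. Notation and proofs are in the appendices.

## 2 Score smoothing and the constrained Gibbs equilibrium

### 2.1 Concepts and formulations

Fix training vectors $x_1,\dots,x_N\in\mathbb R^d$ and bandwidths $\delta>0$, $\sigma\ge0$. The training GMM and its smoothed potential are

$$
\hat p^\delta=\frac1N\sum_i\mathcal N(x_i,\delta^2I),\qquad V(z)=-\mathbb E_{\varepsilon\sim\mathcal N(0,I)}\log\hat p^\delta(z+\sigma\varepsilon).
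$$

Let $\mu^*$ and $\Sigma^*=L^*(L^*)^\top$ be the mean and covariance of $\hat p^\delta$. In the whitened coordinates $z=\mu^*+L^*y$, a configuration of $P\ge d+1$ particles with these moments is a point of

$$
\mathcal M_P=\Big\{(y_1,\dots,y_P):\ \sum_jy_j=0,\ \sum_jy_jy_j^\top=PI\Big\}.
$$

The orthogonal maps of $\mathbb R^P$ that fix the all-ones vector act transitively on $\mathcal M_P$. Let $\mathcal U_P$ be the unique invariant probability measure. The ideal equilibrium of MM-SOLD is

$$
\mu_P(dy)\propto\exp\Big(-\sum_jV(\mu^*+L^*y_j)\Big)\,\mathcal U_P(dy).
$$

Write $\mu_P^{Z,(k)}$ for the law of $(z_1,\dots,z_k)$ under $\mu_P$. The moment-matched target $\rho_N$ is the unique density with mean $\mu^*$ and covariance $\Sigma^*$ of the form

$$
\rho_N(z)\propto\exp\Big(-V(z)-\lambda^\top(z-\mu^*)-\tfrac12(z-\mu^*)^\top\Lambda(z-\mu^*)\Big).
$$

Proposition 1 of [1] states that $\mu_P^{Z,(1)}\Rightarrow\rho_N$ as $P\to\infty$ with everything else fixed.

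### 2.2 Sensitivity to dimension

The proof in [1] applies a local central limit theorem to the statistic $(y,yy^\top)$. When $P<d(d+3)/2$, the summands do not even span the space in which this statistic lives. The generation experiments of [1] use $(P,d)=(300,40)$ and $(3000,190)$, both in that range. We replace the local limit theorem by convexity arguments, which involve the data only through

$$
\kappa:=\max\Big\{1,\ \delta^{-2}\max_{i,j}|(L^*)^\top(x_i-x_j)|\Big\}\le1+\frac{\operatorname{diam}\{x_1,\dots,x_N\}^2}{2\delta^2}.
$$

The inequality follows from $\|\Sigma^*\|\le\delta^2+\operatorname{diam}\{x_i\}^2/4$.

## 3 Finite-particle guarantees

### 3.1 Error at a finite particle number

Set $\mathcal H_k:=\mathrm{KL}\big(\mu_P^{Z,(k)}\,\big\|\,\rho_N^{\otimes k}\big)$.

**Proposition 1 (Sharp finite-particle error).** *There are universal constants $c,C,C_0>0$ such that the following hold for every dimension, every training set, and all $\delta>0$, $\sigma\ge0$.*

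*(a) If $P\ge C_0\kappa^8d$, then*
$$
\chi^2\big(\mu_P^{Z,(1)}\,\big\|\,\rho_N\big)\le C\kappa^{16}\frac{d^2}{P^2}.
$$

*(b) If $P\ge C_0\kappa^8d$ and $1\le k\le P/2$, then*
$$
\mathcal H_k\le C\big(\kappa^{16}k+\kappa^5k^2\big)\frac{d^2}{P^2}.
$$

*(c) For all $P\ge d+1$ and $1\le k\le P$,*
$$
\mathcal H_k\ge c\,\kappa^{-4}\,\frac{k(k-1)d^2}{P^2}.
$$

The proof is in Appendix B.1. Conditioning on the moments can cost an entropy of order $d^2$. We show that, relative to $\mathcal U_P$, the data-dependent part of this cost is only of order $d$. We then remove one particle and squeeze its density ratio between two expressions with the same first-order term. That term is a quadratic polynomial, and exact moment matching eliminates it.

**Sampling guarantees.** Under the hypothesis of (a),

$$
\mathrm{TV}\big(\mu_P^{Z,(1)},\rho_N\big)\le C\kappa^8\frac dP,\qquad W_1\big(\mu_P^{Z,(1)},\rho_N\big)\le C\kappa^9\|\Sigma^*\|^{1/2}\frac dP. \tag{1}
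$$

The second bound makes the particle number in the sampling consistency result [1, Proposition 2] explicit.

**Sharpness for one particle.** The order $d^2/P^2$ in (a) cannot be improved: for $N=1$ the divergence is at least $c\,d(d-1)/P^2$. Some dependence on $\kappa$ is also necessary. For two data points on the line, $\sigma=0$ and any fixed odd $P\ge3$, the total variation distance tends to one as $\delta\to0$. Appendix B.4 proves these claims and (1).

### 3.2 Target in the high-dimensional limit

We now consider sequences along which $d$, $P\ge d+1$, $k$, the data and the bandwidths may all vary.

**Proposition 2 (Threshold for independence).** *Suppose that $\kappa$ stays bounded and $2\le k\le P$. Then*
$$
\mathrm{TV}\big(\mu_P^{Z,(k)},\rho_N^{\otimes k}\big)\to0\quad\Longleftrightarrow\quad\mathcal H_k\to0\quad\Longleftrightarrow\quad\frac{kd}P\to0.
$$

**Proposition 3 (Data-independent leading constant).** *Suppose that $\kappa$ stays bounded, $k\to\infty$, $d\to\infty$, $d/P\to0$ and $k\le P/2$. Then*
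$$
\mathcal H_k=(1+o(1))\,\frac{d^2}4\Big(\log\frac P{P-k}-\frac kP\Big).
$$
*In particular, $\mathcal H_k\sim k^2d^2/(8P^2)$ if also $k=o(P)$.*

When $N=1$, the equilibrium is $\mathcal U_P$ and the target is Gaussian. Proposition 2 then reduces to a centered version of the Haar threshold of [8, 9]. The proofs are in Appendices B.2 and B.3.

## 4 Conclusion and discussion

For bounded $\kappa$, a particle number linear in the dimension makes each equilibrium particle of MM-SOLD an accurate target sample. Groups of $k\ge2$ particles look independent exactly when $k$ is small compared with $P/d$.

The results concern the ideal equilibrium and do not bound mixing times or discretization error. The powers of $\kappa$ are not optimized. In the image experiments of [1], $\delta$ scales like $d^{-1/2}$ and $\kappa$ is large, so our polynomial bounds do not certify the particle counts used there. For $k=1$, we prove sharpness only in the worst case over training sets.

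## A Symbols and notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the Frobenius product, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. The constants $c,C$ may change from line to line and are universal unless stated otherwise.

| Symbol | Definition |
|---|---|
| $\gamma$, $\rho$ | Standard Gaussian law on $\mathbb R^d$ and whitened target |
| $\mu_P^{(k)}$ | Law of $(y_1,\dots,y_k)$ under $\mu_P$ |
| $Q_{v,H}(y)$ | $v\cdot y+y^\top Hy-\operatorname{tr}H$ |
| $T(y)$ | $(y,\ yy^\top-I)$ |
| $\mathcal I(m,S)$ | Gaussian relative entropy $\frac12(m^\top m+\operatorname{tr}S-d-\log\det S)$ |
| $\mathrm{TV}$ | Largest difference between the probabilities of an event |

## B Proofs

### B.1 Proof of Proposition 1

Step 1 describes the target. Steps 2 and 3 estimate the partition function and the empirical moments of the force. Steps 4 and 5 prove (a), and Step 6 proves (b) and (c).

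**Setup.** We work in whitened coordinates, which leaves all divergences unchanged. Let $\mathcal A_\kappa$ be the class of functions

$$
\ell(y)=\mathbb E\log\sum_{i=1}^Nc_ie^{u_i\cdot y},
$$

where the $c_i>0$ are random with $\mathbb E|\log c_i|<\infty$, and the $u_i$ are deterministic with $|u_i-u_j|\le\kappa$. Expanding the Gaussian kernels shows that $-V(\mu^*+L^*y)$ is a quadratic polynomial plus such a function, with $u_i=\delta^{-2}(L^*)^\top(x_i-\mu^*)$. A quadratic polynomial has constant sum over the particles on $\mathcal M_P$. Hence $\mu_P\propto e^{\sum_j\ell(y_j)}\mathcal U_P$. We prove the proposition for every $\ell\in\mathcal A_\kappa$ with $\kappa\ge1$.

Let $\pi_w$ give mass $\mathbb E[c_ie^{u_i\cdot w}/\sum_jc_je^{u_j\cdot w}]$ to $u_i$. Its mean is $\nabla\ell(w)$. Jensen's inequality, used once for the sum and once for the expectation, gives

$$
\nabla\ell(w)\cdot h\le\ell(w+h)-\ell(w)\le\log\int e^{u\cdot h}\,\pi_w(du). \tag{2}
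$$

Every $\ell\in\mathcal A_\kappa$ has a quadratic tilt $\rho$ with mean $0$ and covariance $I$, by the argument of [1, Lemma 2]. Indeed, for $A\succ0$, (2) gives

$$
\log\int e^{\ell(y)+v\cdot y-y^\top Ay/2}dy+\tfrac12\operatorname{tr}A\ \ge\ \text{const}+\tfrac12(\operatorname{tr}A-\log\det A)+\tfrac12|A^{-1/2}(v+\nabla\ell(0))|^2.
$$

The left side therefore has a minimizer $(v,A)$, and its first-order conditions are the moment equations. The tilt is unique because two such tilts have symmetrized KL divergence zero.

Absorb the linear tilt and the normalization into $\ell$, which stays in $\mathcal A_\kappa$. With $B=A-I$, we then have

$$
\rho=e^\psi\gamma,\qquad\psi(y)=\ell(y)-\tfrac12y^\top By,\qquad\mu_n=Z_n^{-1}e^{\sum_j\psi(w_j)}\,\mathcal U_n.
$$

We use two standard inequalities repeatedly. The first is the Gibbs variational inequality

$$
\mathrm{KL}(\nu\|\nu')\ge\mathbb E_\nu F-\log\mathbb E_{\nu'}e^F. \tag{3}
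$$

The second is Bessel's inequality: for $W=(w_j)\in\mathcal M_n$ and any vectors $f_j$,

$$
\Big|\frac1n\sum_jf_j\Big|^2+\Big|\frac1n\sum_jf_jw_j^\top\Big|^2\le\frac1n\sum_j|f_j|^2. \tag{4}
$$

Steps 2–5 assume $n\ge C_0\kappa^8d$. The constant $C_0$ is chosen last, and no other constant depends on it. Since $n/\kappa^4\ge\max\{\sqrt n,C_0\kappa^4d\}$, we may assume that

$$
\exp(C\kappa^3d-cn/\kappa^4)\le n^{-4} \tag{5}
$$

for each of the finitely many pairs $(c,C)$ that occur.

**Step 1: Analytic properties of the target.**

**Lemma 1 (Quadratic forms under the target).** *Let $Y\sim\rho$.*

*(i) We have $|u_i|\le\kappa$, $\mathbb E\nabla\ell(Y)=0$, $\mathbb E[\nabla\ell(Y)Y^\top]=B\succeq0$, and $\operatorname{tr}B+|B|^2\le\kappa^2$.*

*(ii) There is a coupling $Y=\xi+b$ with $\xi\sim\mathcal N(0,(I+B)^{-1})$ and $|b|\le\kappa$. In particular, $\mathbb Ee^{|Y|^2/8}\le e^{\kappa^2+d}$.*

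*(iii) If $\|H\|\le1/8$, then $\log\mathbb Ee^{Q_{v,H}(Y)}\le C\kappa^4(|v|^2+|H|^2)$. For all $v,H$, we have $\|Q_{v,H}(Y)\|_p\le C_p\kappa^2(|v|+|H|)$.*

*Proof.* (i) The negative score of $\rho$ is $(I+B)y-\nabla\ell(y)$. Integration by parts against $1$, $y$ and $\nabla\ell$ gives

$$
\mathbb E\nabla\ell=0,\qquad\mathbb E[\nabla\ell\,Y^\top]=B,\qquad B(I+B)=\mathbb E[\nabla^2\ell+\nabla\ell\nabla\ell^\top].
$$

By the first identity, $0$ is in the convex hull of the $u_i$, so $|u_i|\le\kappa$. The last matrix is positive semidefinite and $I+B\succ0$, so $B\succeq0$. Expanding the upper bound in (2) at $h=0$ gives $\nabla^2\ell+\nabla\ell\nabla\ell^\top\preceq\int uu^\top d\pi_w$, whose trace is at most $\kappa^2$.

(ii) If $\nu$ is $1$-strongly log-concave and $\log(d\nu'/d\nu)$ is $\kappa$-Lipschitz, then $W_\infty(\nu,\nu')\le\kappa$ [10, Proposition 1.1]. This gives the coupling. The moment bound follows from $|Y|^2\le2|\xi|^2+2\kappa^2$.

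(iii) We may take $H$ symmetric. Then $Q_{v,H}(Y)$ is the sum of the centered versions of

$$
X_1=v\cdot\xi+\xi^\top H\xi,\qquad X_2=v\cdot b+2b^\top H\xi+b^\top Hb.
$$

Diagonalization gives $\log\mathbb Ee^{2(X_1-\mathbb EX_1)}\le C(|v|^2+|H|^2)$. Since $|X_2|\le\kappa|v|+2\kappa|H\xi|+\kappa^2|H|$, the subgaussian norm of $X_2$ is at most $C\kappa^2(|v|+|H|)$. Cauchy–Schwarz gives the exponential bound. Applying it to small multiples of $\pm(v,H)$ gives the moment bound. ∎

Since $B\succeq0$, (2) also implies

$$
\nabla\psi(y)\cdot h-\tfrac12h^\top Bh\le\psi(y+h)-\psi(y)\le\log\int e^{(u-By)\cdot h}\,\pi_y(du). \tag{6}
$$

**Step 2: Lower bound on the partition function.**

**Lemma 2 (Cost of whitening).** *We have $Z_n\ge e^{-C\kappa^3d}$.*

*Proof.* For $X_1,\dots,X_n$ with sample mean $\bar X$ and sample covariance $S$ (divisor $n$), put $w_j=S^{-1/2}(X_j-\bar X)$. Under $\gamma^{\otimes n}$, invariance shows that $W\sim\mathcal U_n$. Hence $Z_n=\mathbb E_{\rho^{\otimes n}}\exp\sum_j[\psi(w_j)-\psi(X_j)]$. The quadratic part of this exponent has mean zero. With $f=\nabla\ell(X_1)$, Jensen's inequality and (2) give

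$$
\log Z_n\ge n\,\mathbb E[f\cdot(w_1-X_1)]=n\big(\mathbb E[f\cdot w_1]-\operatorname{tr}B\big). \tag{7}
$$

Let $\bar X'$ be the mean of $X_2,\dots,X_n$. Put $z=X_1-\bar X'$ and $S_0=\frac1n\sum_{j\ge2}(X_j-\bar X')(X_j-\bar X')^\top$. Then

$$
w_1=\tfrac{n-1}nS^{-1/2}z,\qquad S=S_0+\tfrac{n-1}{n^2}zz^\top,\qquad\mathbb ES_0\preceq I.
$$

Let $\Omega=\{S_0\succeq I/2\}$, which is independent of $X_1$. This event holds if $|\bar X'|\le1/4$ and $\|\frac1{n-1}\sum_{j\ge2}X_jX_j^\top-I\|\le1/8$. Apply Lemma 1(iii) and Chernoff's bound on a $1/4$-net of the unit sphere. Together with (5), this gives

$$
\mathbb P(\Omega^c)\le4\cdot9^de^{-cn/\kappa^4}\le n^{-4}.
$$

On $\Omega^c$ we use only $|f\cdot w_1|\le\kappa\sqrt n$.

On $\Omega$, put $R_t=(S_0+t^2I)^{-1}$ and $\tau_t=\frac{n-1}{n^2}z^\top R_tz$. The formula $S^{-1/2}=\frac2\pi\int_0^\infty(S+t^2I)^{-1}dt$ and the Sherman–Morrison identity yield

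$$
f^\top S^{-1/2}z=f^\top S_0^{-1/2}z-\frac2\pi\int_0^\infty\frac{\tau_t}{1+\tau_t}\,f^\top R_tz\,dt.
$$

Let $\mathbb E_1$ and $\operatorname{Var}_1$ refer to $X_1$ alone. Write $\lambda_t=(\frac12+t^2)^{-1}\ge\|R_t\|$ and $d'=\mathbb E_1|z|^2=d+|\bar X'|^2$. By Lemma 1,

$$
\mathbb E_1\tau_t\le\frac{\lambda_td'}n,\qquad\operatorname{Var}_1\tau_t\le\frac{C\kappa^4\lambda_t^2d'}{n^2},
$$
$$
0\le\mathbb E_1f^\top R_tz=\operatorname{tr}(BR_t)\le\kappa^2\lambda_t,\qquad\mathbb E_1(f^\top R_tz)^2\le\kappa^2\lambda_t^2d'.
$$

The map $\tau\mapsto\tau/(1+\tau)$ is $1$-Lipschitz on $[0,\infty)$. Split the $\mathbb E_1$-mean of the integrand into a product of means and a covariance. Both are at most $C\kappa^3\lambda_t^2d'/n$. Thus, on $\Omega$,

$$
\mathbb E_1f^\top S^{-1/2}z\ge\operatorname{tr}(BS_0^{-1/2})-C\kappa^3d'/n.
$$

Since $S_0^{-1/2}\succeq\frac32I-\frac12S_0$, we have $\mathbb E[1_\Omega\operatorname{tr}(BS_0^{-1/2})]\ge\operatorname{tr}B-\frac32\kappa^2\mathbb P(\Omega^c)$. Also $\mathbb Ed'\le2d$. Therefore $\mathbb E[f\cdot w_1]\ge\operatorname{tr}B-C\kappa^3d/n$, and (7) finishes the proof. ∎

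**Step 3: Affine comparison and concentration of the force.** For a triangular matrix $L$ with positive diagonal,

$$
\mathcal I(v,LL^\top)=\tfrac12|v|^2+\tfrac12|L-I|^2+\sum_i(L_{ii}-1-\log L_{ii}). \tag{8}
$$

**Lemma 3 (Affine comparison).** *Let $v$ and $L$ be measurable functions of $W\in\mathcal M_n$, where $L$ is lower triangular with positive diagonal and $\|L\|\le2$. Then*
$$
\mathbb E_{\mathcal U_n}\exp\Big\{\sum_j\psi(v+Lw_j)-(n+4d)\,\mathcal I(v,LL^\top)\Big\}\le e^{C\kappa^2d}.
$$
*The same holds with upper triangular matrices.*

*Proof.* A nondegenerate sample has a unique representation $X_j=m+Mw_j$, with $W\in\mathcal M_n$ and $M$ lower triangular with positive diagonal. For an i.i.d. Gaussian sample, invariance shows that $W\sim\mathcal U_n$ is independent of $(m,M)$.

For a standard Gaussian sample, Bartlett's decomposition says that the off-diagonal entries of $M$ are centered and $nM_{ii}^2\sim\chi^2_{n-i}$. Thus $J=\mathbb EM$ is diagonal. A chi variable has variance at most one, so

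$$
I\preceq J^{-2}\preceq(1+\tau)I,\qquad\tau=4d/n.
$$

Now sample from $\gamma'=\mathcal N(0,J^{-2})$, and let $\Gamma$ be the law of $(m,M)$. Under $\Gamma$,

$$
\mathbb Em=0,\qquad\mathbb EM=I,\qquad\mathbb E[mm^\top+MM^\top]=J^{-2}.
$$

Since $\gamma'=\gamma*\mathcal N(0,J^{-2}-I)$, the upper bound in (6) and Lemma 1 give

$$
\int e^\psi d\gamma'\le\mathbb E_\rho e^{\tau\kappa^2+\tau|BY|^2}\le e^{2\tau\kappa^2+C\kappa^8\tau^2}\le e^{C\kappa^2\tau}.
$$

Taking the $n$th power,

$$
\mathbb E_{\mathcal U_n}\int e^{\sum_j\psi(m+Mw_j)}\,d\Gamma\le e^{C\kappa^2d}. \tag{9}
$$

Fix $W$, and let $\Gamma'$ be the law of $(v+Lm,LM)$ under $\Gamma$. It is the law of the pair $(m,M)$ for a sample from $\mathcal N(v,LJ^{-2}L^\top)$. Data processing, and (8) applied to $(Jv,JLJ^{-1})$, give

$$
\mathrm{KL}(\Gamma'\|\Gamma)\le n(1+\tau)\,\mathcal I(v,LL^\top).
$$

Use convexity for $\ell$ and compute the quadratic part exactly. This gives

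$$
\int\sum_j\psi(m+Mw_j)\,d\Gamma'\ge\sum_j\psi(v+Lw_j)-\frac n2\langle B,L(J^{-2}-I)L^\top\rangle\ge\sum_j\psi(v+Lw_j)-8\kappa^2d.
$$

Now bound the inner integral in (9) from below by (3). The upper triangular case follows by reversing the order of the coordinates. ∎

The choice $(v,L)=(0,I)$ gives $Z_n\le e^{C\kappa^2d}$. Next define

$$
a=\frac1n\sum_j\nabla\ell(w_j),\qquad G=\frac1n\sum_j\nabla\ell(w_j)w_j^\top,\qquad\Delta^2=|a|^2+|G-B|^2.
$$

By (4), $|G|\le\kappa$ and $\Delta\le2\kappa$. Let $D$ be the lower triangular part of $G-B$, including the diagonal. Take $(v,H)=(a,D)/(8\kappa)$ and $L=I+H$, so that $|H|\le1/4$. By (6) and (8), the exponent in Lemma 3 is at least

$$
\sum_j\psi(w_j)+n\big[a\cdot v+\langle G-B,H\rangle-4\kappa(|v|^2+|H|^2)\big]=\sum_j\psi(w_j)+\frac{n(|a|^2+|D|^2)}{16\kappa}.
$$

Repeat this with the upper triangular part, and combine the two bounds by Cauchy–Schwarz. Dividing by $Z_n$ and using Lemma 2, we obtain

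$$
\mathbb E_{\mu_n}e^{n\Delta^2/(32\kappa)}\le e^{C\kappa^3d}. \tag{10}
$$

**Step 4: Removing one particle.** Let $P=n+1$ and $g=d\mu_P^{(1)}/d\rho$. Under $\mathcal U_P$, the first particle $y$ is distributed as $d$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Write $t=|y|^2$ and $n'=n-d-2$. The density of $y$ relative to $\gamma$ is $c_*e^{\omega(t)}$, where

$$
\omega(t)=\frac{n'}2\big[\log(1-x)+x\big],\qquad x=\frac{t-d-2}{n'},
$$

and $e^{\omega(t)}=0$ for $t\ge n$. Treating $x\le1/2$ and $x>1/2$ separately gives

$$
0\le1-e^{\omega(t)}\le C(t-d-2)^2/n. \tag{11}
$$

In particular, $1\le c_*\le2$.

Given $y$, the other particles have mean $m=-y/n$ and covariance $\frac Pn(I-yy^\top/n)$. The square root of this covariance is

$$
M=sI-\frac{\beta(t)}nyy^\top,\qquad s=\sqrt{P/n},\qquad\beta(t)=\frac s{1+\sqrt{1-t/n}}.
$$

By invariance, these particles equal $m+Mw_j$ with $W\sim\mathcal U_n$ independent of $y$. Hence

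$$
g(y)=c_*Z_P^{-1}e^{\omega(t)}\,\mathbb E_{\mathcal U_n}e^{\sum_j\psi(m+Mw_j)}. \tag{12}
$$

Put $\beta_0=\beta(d)$ and $\alpha=n(s-1)-\beta_0$. Direct estimates give

$$
|\alpha|+|\beta_0-\tfrac12|\le Cd/n,\qquad|\beta(t)-\beta_0|\le C|t-d|/n\quad(0\le t\le n).
$$

Given $W$, draw independent $U_j\sim\pi_{w_j}$. Set $\hat a=\frac1n\sum_jU_j$ and $\hat G=\frac1n\sum_jU_jw_j^\top$. Their conditional means are $a$ and $G$, and their norms are at most $\kappa$ by (4).

Let $\Psi=\sum_j[\psi(m+Mw_j)-\psi(w_j)]$. By the constraints, its quadratic part equals $\frac12Q_{0,B}(y)$. Moreover,

$$
\tfrac12Q_{0,B}(y)+\sum_jU_j\cdot\big(m+(M-I)w_j\big)=\alpha\operatorname{tr}G+q+r,
$$

where

$$
q=Q_{-\hat a,\;B/2-\beta_0\hat G}(y),\qquad r=\alpha\operatorname{tr}(\hat G-G)+(\beta_0-\beta(t))\,y^\top\hat Gy.
$$

Applying both sides of (2) to each particle gives, for $t<n$,

$$
\mathbb E[q+r\mid W]\le\Psi-\alpha\operatorname{tr}G\le\log\mathbb E[e^{q+r}\mid W]. \tag{13}
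$$

**Lemma 4 (Pointwise density bound).** *We have $g(y)\le e^{C\kappa^3d}(1-|y|^2/n)_+$.*

*Proof.* For $t<n$, let $\lambda=-\log(1-t/n)$. From the formulas above,

$$
\omega(t)\le\tfrac12(t-n'\lambda),\qquad n\,\mathcal I(m,M^2)\le\tfrac12(d-t+n\lambda).
$$

The law $\mathcal U_n$ is invariant under a common orthogonal transformation of all $w_j$. We may therefore replace $M$ in (12) by the Cholesky factor of $M^2$. Lemmas 2 and 3 then give

$$
\log g\le C\kappa^3d+4d\lambda.
$$

On the other hand, (13) gives $\Psi\le C\kappa n$, so

$$
\log g\le C\kappa^3d+C\kappa n-n\lambda/4.
$$

Use the second bound when $\lambda$ exceeds a large constant times $\kappa$, and the first otherwise. In both cases, $\log g+\lambda\le C\kappa^3d$. ∎

**Step 5: The one-particle estimate.** Put $\epsilon=\kappa^8d/n$. Let $\mathbf P$ be the law of $(W,U)$ when $W$ has law proportional to $e^{\alpha\operatorname{tr}G}\mu_n$, and let $\mathbf E$ be its expectation. Since $|\alpha\operatorname{tr}G|\le\kappa\sqrt d$, (10) also holds under $\mathbf P$. By (12) and (13), for $t<n$,

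$$
g=c_Pe^\omega\,\Theta,\qquad1+\mathbf E[q+r]\le\Theta\le\mathbf Ee^{q+r}. \tag{14}
$$

Here $\Theta=\mathbf Ee^{\Psi-\alpha\operatorname{tr}G}$, and the constant $c_P=c_*(Z_n/Z_P)\,\mathbb E_{\mu_n}e^{\alpha\operatorname{tr}G}$ is at least $e^{-C\kappa^3d}$.

We first bound the coefficients of $q$. Given $W$, the variable $F=(|\hat a-a|^2+|\hat G-G|^2)^{1/2}$ has second moment at most $\kappa^2(d+1)/n$. By (4), it is a convex, $n^{-1/2}$-Lipschitz function of $(U_j)$. Consequently $\sum_j(F-\inf_{U_j}F)^2\le\kappa^2/n$, where each infimum is over $\{u_1,\dots,u_N\}$.

A function of independent variables for which this sum is at most $v$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2v)}$ [11, Theorem 6.7]. Now

$$
\eta:=|\hat a|+|B/2-\beta_0\hat G|\le2(\Delta+F)+C\kappa d/n.
$$

Combining the tail bound for $F$ with (10), we get

$$
\mathbf P(\eta>x)\le2e^{-cnx^2/\kappa^2}\quad\text{for }x\ge C\kappa^2\sqrt{d/n}. \tag{15}
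$$

Let $\mathcal B=\{|y|^2\le t_*\}$ with $t_*=c_1n/\kappa^4$, where $c_1$ is a small universal constant. For large $C_0$ we have $d\le t_*<n$. We claim that, with norms taken under $\rho\otimes\mathbf P$,

$$
\|q\|_8\le C\sqrt\epsilon,\qquad\|1_{\mathcal B}r\|_8\le C\epsilon,\qquad\|1_{\mathcal B}e^{|q|}\|_8+\|1_{\mathcal B}e^{|r|}\|_8\le C. \tag{16}
$$

*Bounds for $q$.* The moment bound follows from Lemma 1(iii) and (15). Let $\eta_0=1/(64\kappa^2)$, which lies in the range of (15). On $\{\eta\le\eta_0\}$, Lemma 1(iii) gives $\mathbb E_\rho e^{8|q|}\le C$. On $\{\eta>\eta_0\}\cap\mathcal B$,

$$
8|q|\le24\eta t_*\le Cc_1n\eta^2/\kappa^2.
$$

For small $c_1$, (15) bounds the contribution of this event by a constant.

*Bounds for $r$.* Put $\zeta=\alpha\operatorname{tr}(\hat G-G)$. By Hoeffding's lemma, its subgaussian norm is at most $C|\alpha|\kappa\sqrt{d/n}\le Cd/n$. On $\mathcal B$,

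$$
|r|\le|\zeta|+\frac Cn|Q_{0,I}|\big(\kappa\sqrt d+|Q_{0,\hat G}|\big).
$$

Lemma 1(iii) gives $\|1_{\mathcal B}r\|_8\le C\kappa^5d/n$. For the exponential moment, use $|Q_{0,I}|\le t_*$ in the last product. This leaves two quadratic forms, whose matrices have Frobenius norms at most $C\kappa d/n$ and $Cc_1\kappa^{-3}$. Hölder's inequality and Lemma 1(iii) complete the proof of (16).

Let $\bar q=\mathbf Eq$. It is a quadratic polynomial in $y$ with $\mathbb E_\rho\bar q=0$. By (14),

$$
|\Theta-1-\bar q|\le\mathbf E\big[|r|+(q+r)^2e^{|q+r|}\big].
$$

So (16) gives $\|1_{\mathcal B}(\Theta-1-\bar q)\|_2\le C\epsilon$. By (11), $\|1-e^\omega\|_4\le C\kappa^4d/n$, while $\|1+\bar q\|_4\le C$.

Outside $\mathcal B$, Lemma 4 gives $g/c_P\le e^{C\kappa^3d}$, and Lemma 1(ii) gives $\rho(\mathcal B^c)\le e^{\kappa^2+d-t_*/8}$. By (5), this region contributes at most $C/n$ to the $L^2(\rho)$ norm of $g/c_P-1-\bar q$. Altogether,

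$$
g=c_P(1+\bar q+R),\qquad\|R\|_{L^2(\rho)}\le C\epsilon.
$$

Integrating against $\rho$ shows that $c_P\le2$.

By exchangeability, $\mu_P^{(1)}$ has mean $0$ and covariance $I$, as does $\rho$. Thus $g-1$ is orthogonal in $L^2(\rho)$ to every polynomial of degree at most two, and

$$
\|g-1\|_2^2=c_P\,\mathbb E_\rho[(g-1)R]\le C\epsilon\,\|g-1\|_2.
$$

This proves (a). In particular, every function $f$ satisfies

$$
\mathbb E_{\mu_P}|f(y_1)|\le C\|f\|_{L^2(\rho)}. \tag{17}
$$

**Step 6: Several particles.** Let $\nu_i$ be the conditional law of $y_{i+1}$ given $y_1,\dots,y_i$. The chain rule gives

$$
\mathcal H_k=\sum_{i=0}^{k-1}\mathbb E\,\mathrm{KL}(\nu_i\|\rho).
$$

The particles are exchangeable and $\sum_jT(y_j)=0$. Hence

$$
t_i=(m_i,D_i):=\mathbb E_{\nu_i}T=-\frac1{P-i}\sum_{j\le i}T(y_j).
$$

For the same reason, the cross-covariance of $T(y_1)$ and $T(y_2)$ is $-1/(P-1)$ times the covariance of $T(y_1)$. So every homogeneous quadratic form $\mathsf q$ satisfies

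$$
\mathbb E\,\mathsf q(t_i)=\theta_i\,\mathbb E\,\mathsf q(T(y_1)),\qquad\theta_i=\frac i{(P-i)(P-1)}. \tag{18}
$$

From now on let $i\le P/2$, so that $i/P^2\le\theta_i\le4i/P^2$. Since $0\preceq I+D_i\preceq2I$, we have $\|D_i\|\le1$ and $|m_i|^2\le2$. The covariance $S_i=I+D_i-m_im_i^\top$ of $\nu_i$ satisfies $S_i\preceq2I$.

*Proof of (c).* Apply (3) with $F=c\kappa^{-4}Q_{m_i,D_i}$. Lemma 1(iii) gives $\mathrm{KL}(\nu_i\|\rho)\ge c\kappa^{-4}|t_i|^2$. By (18),

$$
\mathbb E|t_i|^2=\theta_i\,\mathbb E|y_1|^4\ge id^2/P^2.
$$

Summing over $i\le\min\{k-1,P/2\}$ proves (c).

*Proof of (b).* We adjust the tilt after each revealed particle, as in [4]. Iterate the decomposition of Step 4. Given the first $i$ particles, the whitened remaining particles then follow the $(P-i)$-particle equilibrium of

$$
\ell_i(w)=\ell(m_i+S_i^{1/2}w)\in\mathcal A_{2\kappa}.
$$

After enlarging $C_0$, part (a), Lemma 4 and (17) apply to this system.

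Let $\rho_i$ be the image of its target under $w\mapsto m_i+S_i^{1/2}w$. The function $\log(\rho_i/\rho)$ is a quadratic polynomial. Hence every $\nu$ with mean $m_i$ and covariance $S_i$ satisfies the Pythagorean identity [12]

$$
\mathrm{KL}(\nu\|\rho)=\mathrm{KL}(\nu\|\rho_i)+\mathrm{KL}(\rho_i\|\rho).
$$

Use it first with the law of $m_i+S_i^{1/2}Y$, where $Y\sim\rho$. By Lemma 1(i), $\mathbb E\nabla\psi(Y)=0$ and $\mathbb E[\nabla\psi(Y)Y^\top]=0$. Thus (6) gives

$$
\mathrm{KL}(\rho_i\|\rho)\le\mathcal I(m_i,S_i)+\mathbb E\big[\psi(Y)-\psi(m_i+S_i^{1/2}Y)\big]\le\mathcal I(m_i,S_i)+b_i,
$$

where

$$
b_i=\tfrac12\big\langle B,\ m_im_i^\top+(S_i^{1/2}-I)^2\big\rangle\le\kappa\,\mathcal I(m_i,S_i).
$$

Using the identity again with $\nu=\nu_i$, together with (a), we get

$$
\mathrm{KL}(\nu_i\|\rho)\le C\kappa^{16}d^2/P^2+\mathcal I(m_i,S_i)+b_i. \tag{19}
$$

Since $\mathbb ED_i=0$, we have $\mathbb E\,\mathcal I(m_i,S_i)=-\frac12\mathbb E\log\det S_i$. For $j<i$, put $n=P-j-1$ and $w=S_j^{-1/2}(y_{j+1}-m_j)$. By Step 4,

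$$
\det S_{j+1}=(1+1/n)^d(1-|w|^2/n)\det S_j.
$$

Here $\mathbb E|w|^2=d$. By (17) and Lemma 1, $\mathbb E|w|^4\le d^2+C\kappa^4d$ and $\mathbb E|w|^6\le C(d+\kappa^2)^3$.

On $\{|w|^2\le n/2\}$, use $-\log(1-x)\le x+x^2/2+x^3$. The complement contributes at most $n^{-4}$ to $-\mathbb E\log(1-|w|^2/n)$, by Lemma 4, Lemma 1(ii) and (5). Hence

$$
\mathbb E\log\frac{\det S_j}{\det S_{j+1}}\le\frac{d^2}{2n^2}\Big(1+\frac{C\kappa^4}d+\frac{Cd}P\Big).
$$

Since $\sum_{j<i}(P-j-1)^{-2}\le(1+C/P)\theta_i$, it follows that

$$
\mathbb E\,\mathcal I(m_i,S_i)\le\frac{\theta_id^2}4\Big(1+\frac{C\kappa^4}d+\frac{Cd}P\Big). \tag{20}
$$

Inserting (20) into (19) and summing over $i<k$ proves (b). ∎

### B.2 Proof of Proposition 2

Here and in B.3, constants may depend on the bound for $\kappa$. If $kd/P\to0$, then $\mathcal H_k\to0$ by Proposition 1(b). Pinsker's inequality then gives $\tau:=\mathrm{TV}(\mu_P^{(k)},\rho^{\otimes k})\to0$. It remains to assume $\tau\to0$ and deduce $kd/P\to0$.

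**Step 1: The ratio $d/P$ tends to zero.** Let $X=(1+y_1\cdot y_2)^2/(d+1)$. Under $\rho^{\otimes2}$ it has mean one, and its second moment is bounded by Lemma 1. On $\mathcal M_P$, we have $\sum_j(1+y_1\cdot y_j)^2=P(1+|y_1|^2)$. Exchangeability and Jensen's inequality therefore give $\mathbb E_{\mu_P}X\le1-d/P$. For every $x>0$,

$$
1-C/x\le\mathbb E_{\rho^{\otimes2}}\min\{X,x\}\le1-d/P+x\tau.
$$

Thus $d/P\le C\sqrt\tau\to0$.

**Step 2: Conditional Hellinger distances.** Suppose that $kd/P\ge c_2$ along a subsequence, where $0<c_2\le1/2$. Total variation is nondecreasing in $k$, so we may replace $k$ by $\lfloor c_2P/d\rfloor$, which tends to infinity.

Let $h_i=\frac12\int(\sqrt{d\nu_i}-\sqrt{d\rho})^2$. The standard telescoping of Hellinger affinities gives

$$
\tau\ge1-\int\sqrt{d\mu_P^{(k)}\,d\rho^{\otimes k}}=\sum_{i<k}\int h_i\sqrt{d\mu_P^{(i)}\,d\rho^{\otimes i}}. \tag{21}
$$

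The function $Q_{m_i,D_i}$ has mean $0$ under $\rho$ and mean $|t_i|^2$ under $\nu_i$. Its variance is at most $C|t_i|^2$ under both laws. For $\nu_i$, this follows from (17) and Lemma 1(iii) applied to $\ell_i$, because $|m_i|$ and $\|S_i\|$ are bounded. Cauchy–Schwarz gives $|t_i|^4\le Ch_i(|t_i|^4+|t_i|^2)$, so

$$
h_i\ge c\min\{1,|t_i|^2\}.
$$

Under $\rho^{\otimes i}$, the variable $|\sum_{j\le i}T(y_j)|^2$ has mean at least $id^2$ and second moment at most $Ci^2d^4$. By the Paley–Zygmund inequality, the event $\{|t_i|^2\ge id^2/(2P^2)\}$ has probability at least some $p_0>0$. Its mass under $\mu_P^{(i)}\wedge\rho^{\otimes i}$ is at least $p_0-\tau$. Since $id^2/P^2\le1$ for $i<k$, (21) yields

$$
\tau\ge c\,(p_0-\tau)\,\frac{k(k-1)d^2}{P^2}.
$$

The right side stays away from zero, which is a contradiction. ∎

### B.3 Proof of Proposition 3

All error terms are uniform in $i<k$. Comparison with an integral gives

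$$
\sum_{i<k}\theta_i=(1+O(1/k))\Big(\log\frac P{P-k}-\frac kP\Big)\asymp\frac{k^2}{P^2}.
$$

It therefore suffices to prove $\mathcal H_k\sim\frac{d^2}4\sum_{i<k}\theta_i$.

**Step 1: Upper bound.** We have $(S_i^{1/2}-I)^2\preceq(S_i-I)^2\preceq2D_i^2+4m_im_i^\top$. By (18), (17) and Lemma 1,

$$
\mathbb Eb_i\le C\theta_i\,\mathbb E\big[|y_1|^2+|y_1|^2y_1^\top By_1+\operatorname{tr}B\big]\le C\theta_id.
$$

Now sum (19), using (20) and $kd^2/P^2=o(k^2d^2/P^2)$.

**Step 2: Small eigenvalues dominate $D_i$.** Given the unordered set of particles, $y_1,\dots,y_i$ is a sample without replacement. The mean of a continuous convex function of a sample sum can only increase when we sample with replacement. This is [13, Theorem 4], and [14] treats matrix-valued summands.

For i.i.d. centered symmetric matrices $X_j$, expanding the power gives

$$
\mathbb E\operatorname{tr}\Big(\sum_{j\le i}X_j\Big)^4\le i\,\mathbb E\operatorname{tr}X_1^4+3i^2|\mathbb EX_1^2|^2.
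$$

Take $X_1=yy^\top-I$ with $y$ uniform among the particles. Then $\operatorname{tr}X_1^4\le|y|^8+d$ and $0\preceq\mathbb EX_1^2\preceq\frac1P\sum_j|y_j|^2y_jy_j^\top$. By (4), $|\mathbb EX_1^2|^2\le\frac1P\sum_j|y_j|^6$. Averaging with (17),

$$
\mathbb E\operatorname{tr}D_i^4\le C\,\frac{id^4+i^2d^3}{P^4}=o(\theta_id^2). \tag{22}
$$

Also $\mathbb E|D_i|^2=\theta_i(\mathbb E|y_1|^4-d)=(1+o(1))\theta_id^2$. Let $s_i$ be the sum of the cubed absolute eigenvalues of $D_i$. Cauchy–Schwarz gives $\mathbb Es_i=o(\theta_id^2)$.

**Step 3: A Gaussian test function.** Obtain $H$ from $D_i/2$ by setting to zero the eigenvalues of modulus greater than $1/(64\kappa)$. Let $\varphi$ be the log-density of $\mathcal N(0,(I+H)^2)$ relative to $\gamma$. Summing over the eigenvalues $h$ of $H$,

$$
\mathbb E_{\nu_i}\varphi=\sum_h\Big[h-\log(1+h)+\frac{h^2}{2(1+h)^2}\Big]\ge\frac14|D_i|^2-Cs_i.
$$

By (3), it remains to bound $\mathbb E\log\mathbb E_\rho e^\varphi$ from above by $o(\theta_id^2)$.

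Let $Y\sim\rho$ and $U\sim\pi_Y$, independently of the particles. For a matrix $K$, put $R_K=(U-BY)\cdot KY$. In what follows, $L^p$ norms refer to $(U,Y)$ alone. By Lemma 1, $R_K$ is centered and $\|R_K\|_4\le C|K|$. The upper bound in (6) gives

$$
\mathbb E_\rho e^\varphi=\int e^{\psi(y+Hy)}\gamma(dy)\le\|e^{R_H}\|_1.
$$

Moreover, $\|e^{|R_H|}\|_4\le e^{C(1+|H|)}$. To see this, bound $|U\cdot HY|$ by $\kappa|H\xi|+C$ and use Gaussian concentration. For $Y^\top BHY$, use Lemma 1(iii), noting that $|BH|\le1/64$ and $|\operatorname{tr}BH|\le C$.

Fix $x\ge1$. If $|H|>x$, use the last bound directly. Otherwise use $\log\|e^{R_H}\|_1\le\|R_H\|_2\|R_H\|_4\|e^{|R_H|}\|_4$. In both cases,

$$
\log\mathbb E_\rho e^\varphi\le C|H|^2/x+e^{Cx}|H|\,\|R_H\|_2. \tag{23}
$$

The quantity $\|R_{D_i}\|_2^2$ is a quadratic form in $D_i$. By (18), (17) and Lemma 1(iii),

$$
\mathbb E\|R_{D_i}\|_2^2=\theta_i\,\mathbb E\,Q_{0,(U-BY)Y^\top}(y_1)^2\le C\theta_i\,\mathbb E\big[|U-BY|^2|Y|^2\big]\le C\theta_id.
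$$

Since $|H-D_i/2|^2\le C\operatorname{tr}D_i^4$, (22) gives $\mathbb E\|R_H\|_2^2=o(\theta_id^2)$. The expectation of (23) is therefore at most $(C/x+o(1))\theta_id^2$. Letting $x\to\infty$ completes the proof. ∎

### B.4 Consequences and examples

**Proof of (1).** Both bounds follow from $|\mathbb E_{\mu_P}f(y_1)-\mathbb E_\rho f|\le\|g-1\|_2\sqrt{\operatorname{Var}_\rho f}$. For $1$-Lipschitz $f$, Lemma 1(ii) and the Gaussian Poincaré inequality give $\sqrt{\operatorname{Var}_\rho f}\le1+\kappa$. Returning to $z$ multiplies distances by at most $\|\Sigma^*\|^{1/2}$.

**One training point.** Here $\rho=\gamma$, and $\mu_P^{(1)}$ is the law of $d$ coordinates of a uniform point $(\xi_1,\dots,\xi_n)$ on the sphere of radius $\sqrt n$, with $n=P-1$. The variables $\xi_j^2-1$ are exchangeable and sum to zero. For $n\ge2$, their variance is $3n/(n+2)-1\ge1/2$. The proof of Proposition 1(c), applied to these coordinates and this statistic, gives $\chi^2\ge\mathrm{KL}\ge c\,d(d-1)/P^2$.

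**Two training points.** Take $d=1$, data $\pm1$, $\sigma=0$ and odd $P\ge3$. As $\delta\to0$, the whitened target concentrates at $\pm1$. The equilibrium has density proportional to $\prod_j\cosh(uy_j)$ with $u\to\infty$, so it concentrates on the maximizers of $\sum_j|y_j|$ over $\mathcal M_P$. These maximizers are the centered and rescaled sign vectors whose signs sum to $\pm1$. Their entries have modulus $((P+1)/(P-1))^{\pm1/2}\ne1$. Hence the total variation distance tends to one.
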